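# Rotation State-Space Models of Growing Width: A Head-Count Trichotomy, Topological Tracking of Nilpotent Groups, and the 2-Engel Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia (2026) showed that one layer with a fixed number of $\mathrm{SO}(3)$, $\mathrm{SU}(2)$ or $\mathrm{SO}(4)$ heads tracks a finite group only if the group divides a power of the head group. This excludes $S_5$ and the odd Heisenberg groups alike. We ask how much of the obstruction survives when the number of heads may grow with the horizon $N$, while each head is read to fixed precision. First, we prove a trichotomy: the number of heads needed is $O(1)$, or $N^{\Theta(1)}$, or infinite beyond some horizon. Second, we show that $O(N^3)$ heads in $\mathrm{SO}(3)$ track $\mathrm{Heis}(\mathbb F_p)$ over two letters, for all $p$ at once, with any margin below the maximum $2$. At fixed width this group needs heads of dimension $2p$ for odd $p$. More generally, polynomially many $\mathrm{SO}(2n)$ heads track every nilpotent group of class $n$. Third, for Jia's three head groups we classify the trackable targets that have two generators, odd order, or trivial centre. A group of odd order is trackable exactly when it satisfies $[[x,y],y]=e$, and no number of heads tracks $S_5$.

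**Keywords:** state-space models; state tracking; almost laws; word maps; Engel groups.

## 1. Introduction

A Lie-algebraic state-space layer consists of $m$ independent heads
$$x_{wa,h}=\rho_{a,h}\,x_{w,h}R_{a,h},\qquad \rho_{a,h}\in(0,1],\quad R_{a,h}\in K, \tag{1}$$
where $K$ is a compact matrix group and states are row vectors. Jia [1] proved that such a layer tracks a finite group $G$ with a positive margin at all lengths exactly when $G$ *divides* $K^m$, that is, when $G$ is a quotient of a finite subgroup of $K^m$. For $K=\mathrm{SO}(3)$ this rules out $S_5$, several Frobenius groups, the binary polyhedral groups $2T,2O,2I$, and every non-abelian $p$-group with $p$ odd.

These results fix $m$ before the length grows. They leave open whether a wider layer can compensate. We show that it can for some of the excluded groups and cannot for others, and that the difference is topological. Our contributions are:

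1. **Head-Count Trichotomy (Theorem 1).** Every non-dividing group needs at least $N^{\Omega(1)}$ heads. Either polynomially many suffice, or no number does.
2. **Topological Tracking of Nilpotent Groups (Theorem 2).** Polynomially many heads of real dimension $2n$ track all nilpotent groups of class $n$. The label is carried by the degree of a map that the heads sample jointly.
3. **Exact Classification (Theorem 3).** For two-generator targets, Heisenberg groups and the spinor cover account for all of the gain. In odd order, the abelian law of [1] is replaced by the 2-Engel law. The class-3 groups that this law admits are trackable because $\pi_9(S^3)=\mathbb Z/3$.

Section 2 reviews related work, Section 3 defines the model, and Section 4 states the results. Section 5 applies them to examples, and Sections 6–7 discuss limitations and conclude. Proofs are in Appendices A–C.

## 2. Related Work

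### 2.1. Algebraic Expressivity at Fixed Width

Merrill et al. [2] bound state tracking by circuit complexity. Exact group-theoretic criteria are known for diagonal stacks at finite precision [3], single channels with continuous readouts [4], contracting rotation heads with definable readouts [1], and continuous block-triangular stacks [5]. Each of these criteria concerns one finite model used at all lengths. Our lower bounds allow the width and the weights to depend on the horizon.

### 2.2. Almost Laws

Thom [6] constructed nontrivial words that are uniformly close to the identity on $\mathrm U(d)$. Chen [7] recently found pairs of distinct *positive* words that are uniformly close to each other. We use Chen's theorem, but a tracking lower bound needs more: the two words must have different values in a prescribed finite group. We study when this is possible.

Two devices in Appendix A appear in [7]: square roots of word maps (Proposition 6.1 there) and ratios of positive words (Lemma 4.4 there). Localization by nested commutators goes back to Maurer and Rhodes [8] and is also used in [6].

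### 2.3. Topology of Word Maps

Elkasapy and Thom [9] proved that a two-letter word outside the second derived subgroup is surjective on $\mathrm{SU}(n)$ for infinitely many $n$, depending on the word. Klyachko and Thom [10] used the topology of commutator maps to solve equations over groups. Theorem 2 gives a dimension that depends only on the depth of the word in the lower central series. Its proof uses Milnor's reduced free group [11] in the manner of Cohen [12]. The degree count in Appendix C is in the spirit of Casson's invariant. The 2-Engel result rests on theorems of Levi [13], Whitehead [14] and Porter [15].

## 3. Growing-Width Layers and the Per-Head Margin

Let $\Sigma=\{a_1,\dots,a_k\}$ with $k\ge2$, and let $\eta:\Sigma^*\to G$ be a surjective homomorphism onto a finite group. Extend $\eta$ to the free group $F$ on $\Sigma$. Elements of $\Sigma^*$ are *positive* words. We write $[p,q]=pqp^{-1}q^{-1}$, $\gamma_1=F$ and $\gamma_{j+1}=[\gamma_j,F]$.

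Put $\theta_h=(R_{a,h})_{a\in\Sigma}$. Normalizing each head in (1) cancels the contractions and gives $\hat x_{w,h}=\hat x_{0,h}\,w(\theta_h)$. The *per-head margin* is
$$\Delta_\infty(N)=\min_{\substack{u,v\in\Sigma^{\le N}\\ \eta(u)\ne\eta(v)}}\ \max_{h\le m}\ \|\hat x_{u,h}-\hat x_{v,h}\|_2 .$$
Let $m_K(N,\delta)$ be the least number of heads for which some layer has $\Delta_\infty(N)\ge\delta$, or $\infty$ if there is no such layer. A margin of $\delta$ lets one recover the label when every head is read with error below $\delta/2$.

The margin of [1] satisfies $\Delta_\infty\le\Delta_{\rm norm}\le\sqrt m\,\Delta_\infty$, so the two are equivalent at fixed width. We use $\Delta_\infty$ because duplicating heads does not increase it. The identity prefix used in [1] only changes the initial vectors and removes heads with a zero gate, so we omit it.

Identify $\mathrm{SU}(2)$ with the unit quaternions. An *$\varepsilon$-almost law* is a group word $w$, in any finite number of variables, with $|w(\theta)-1|<\varepsilon$ for all tuples $\theta$ in $\mathrm{SU}(2)$. Define
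$$\mathcal U=\{G\text{ finite}:\ \text{for some }\varepsilon>0,\text{ every }\varepsilon\text{-almost law is a law of }G\}.$$
This class is closed under subgroups, quotients and finite products.

## 4. Theoretical Results

### 4.1. Topological Foundations

Let $X=\mathrm{SU}(2)^k$. Let $Z\subset X$ consist of the tuples that generate a non-dense subgroup, and put $D=X\setminus Z$. Every proper closed subgroup of $\mathrm{SU}(2)$ lies in a conjugate of $2O$, $2I$, or the normalizer $\mathrm{Pin}(2)$ of a circle. Hence $Z$ is compact. Let $V\le\gamma_2$ be the group of words equal to $1$ on $Z$.

The group $\Gamma=\mathrm{SO}(3)\times\{\pm1\}^k$ acts on $X$ by simultaneous conjugation and sign changes, and on $\mathrm{SU}(2)$ by conjugation. It acts freely on $D$, because a dense subgroup of $\mathrm{SO}(3)$ has trivial centralizer.

Let $\mathcal C$ be the group of continuous $\Gamma$-equivariant maps $X\to\mathrm{SU}(2)$ equal to $1$ on $Z$, with the uniform metric. Let $\mathcal C_0$ be the path component of $1$. A word is *null* if its word map lies in $\mathcal C_0$.

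**Proposition 1 (Approximation Inside the Kernel; Proof in Appendix A).** *For every homomorphism $\eta$ from $F$ to a finite group, each element of $\mathcal C_0$ is a uniform limit of words in $V\cap\ker\eta$.*

**Proposition 2 (Homotopy Criterion and Margin Gap; Proof in Appendix A).** *Put $\varepsilon_0=2\sin(\pi/10)>3/5$. For a finite group $G$ the following are equivalent:*

1. *$G\in\mathcal U$.*
2. *Every null word, in any number of variables, is a law of $G$.*
3. *Every $\varepsilon_0$-almost law is a law of $G$.*

### 4.2. Theorem 1: The Head-Count Trichotomy

**Theorem 1 (Constant, Polynomial, or Impossible; Proof in Appendix A).** *Let $K\in\{\mathrm{SO}(3),\mathrm{SU}(2),\mathrm{SO}(4)\}$. Exactly one of the following holds.*

**(a) Constant.** *$G$ divides some power of $K$, and $m_K(N,\delta)=O(1)$ for all small $\delta$. This is the case treated in [1].*

**(b) Polynomial.** *$G\in\mathcal U$ divides no power of $K$. For every $\delta\in(0,3/5]$ there are $c,C>0$ such that*
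$$N^c/C\ \le\ m_K(N,\delta)\ \le\ CN^{3k-3}\qquad(N\ge1).$$

**(c) Impossible.** *$G\notin\mathcal U$. For every $\delta>0$, we have $m_K(N,\delta)=\infty$ for all large $N$.*

*Moreover, suppose that $G$ divides no power of $K$, and let $\delta>0$. There are $c,C>0$ such that, for every $N\ge1$ and every layer with $m$ heads, some two words in $\Sigma^{\le N}$ with different labels are separated by distance at least $\delta$ in at most $CmN^{-c}$ heads.*

### 4.3. Theorem 2: Topological Tracking of Nilpotent Groups

**Theorem 2 (Class $n$ in Complex Dimension $n$; Proof in Appendix B).**

**(a) Eigenvalue theorem.** *If $w\in F\setminus\gamma_{n+1}$, then $-1$ is an eigenvalue of $w(\theta)$ for some $\theta\in\mathrm U(n)^k$.*

**(b) Tracking.** *If $G$ is nilpotent of class at most $n$ and $\delta<2$, then $m_{\mathrm{SO}(2n)}(N,\delta)=O(N^{kn^2})$. For class at most $2$, $O(N^{3k-3})$ heads in $\mathrm{SO}(3)$ or $\mathrm{SU}(2)$ suffice. The heads depend only on $k,n,N,\delta$.*

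### 4.4. Theorem 3: Classification of Trackable Targets

**Theorem 3 (Two Generators, Odd Order, Trivial Centre; Proof in Appendix C).** *Let $G$ be a finite group.*

**(a) Two generators.** *If $G$ can be generated by two elements, then $G\in\mathcal U$ if and only if $G$ divides $\mathrm{SU}(2)^m\times\mathrm{Heis}(\mathbb Z/q)$ for some $m,q$.*

**(b) The 2-Engel law.** *If $|G|$ is odd, then $G\in\mathcal U$ if and only if $[[x,y],y]=e$ for all $x,y\in G$. Every finite group satisfying this law is tracked by $O(N^{3k-3})$ heads in $\mathrm{SO}(3)$, with any margin $\delta<2$.*

**(c) Trivial centre.** *If $G\in\mathcal U$, then the quotient of $G$ by its hypercentre divides a power of $\mathrm{SU}(2)$. In particular, a group with trivial centre lies in $\mathcal U$ if and only if it divides such a power.*

## 5. The Resulting Hierarchy

The table gives the number of heads needed at a small fixed margin, with $p$ an odd prime. Whether each group divides a power of $K$ follows from Theorems 1–2 of [1]. Every entry other than $O(1)$ is simply impossible at fixed width.

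| Target | $\mathrm{SO}(3)$ | $\mathrm{SU}(2)$ or $\mathrm{SO}(4)$ | Reason |
|---|---|---|---|
| $A_5$ | $O(1)$ | $O(1)$ | [1] |
| $2T,\ 2O,\ 2I$ | $N^{\Theta(1)}$ | $O(1)$ | Theorem 3(a) |
| $\mathrm{Heis}(\mathbb F_p)$ | $N^{\Theta(1)}$ | $N^{\Theta(1)}$ | Theorem 2(b) |
| Burnside group $B(3,3)$, of order $3^7$ and class 3 | $N^{\Theta(1)}$ | $N^{\Theta(1)}$ | Theorem 3(b) |
| Unitriangular group $\mathrm{UT}_4(\mathbb F_p)$ | $\infty$ | $\infty$ | Theorem 3(b) |
| $S_5,\ A_6,\ F_{20},\ F_{21},\ G_{36},\ G_{72}$ | $\infty$ | $\infty$ | Theorem 3(c) |

For $n\ge2$, the group $\mathrm{UT}_{n+1}(\mathbb F_p)$ contains $\mathrm{Heis}(\mathbb F_p)$, so at fixed width it needs heads of dimension at least $2p$ [1]. By Theorem 2, dimension $2n$ suffices at polynomial width for every $p$.

## 6. Discussion, Scope, and Limitations

1. **The choice of margin matters.** By the last assertion of Theorem 1, the root-mean-square margin $\Delta_{\rm norm}/\sqrt m$ of a non-dividing target tends to zero with $N$, uniformly over all layers. For that margin, the criterion of [1] remains exact at every width. The gain in case (b) requires a decoder that responds to a small fraction of the heads.
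2. **Scope.** The results concern expressivity, and we report no experiments. Fixed precision applies to reading the heads. Running the recurrence takes $O(\log N)$ bits per coordinate, since rounding errors add. We do not bound the size of the decoder.
3. **Open questions.** The exponents in Theorem 1(b) do not match, and $c$ is not explicit. For groups outside the cases of Theorem 3, Proposition 2 is exact but not algebraic. We do not know whether class $n$ in Theorem 2 is optimal for $\mathrm U(n)$ heads when $n\ge3$ and the target is a $p$-group with $p$ large.

## 7. Conclusion

The fixed-width obstructions for rotation heads are of two kinds. The Heisenberg and spinor obstructions can be overcome by width, at a cost that is necessarily polynomial in the horizon. The obstructions for $S_5$ and the Frobenius groups of Section 5 hold at every width.

## Appendix A. Proofs of Propositions 1–2 and Theorem 1

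Let $\bar V$ be the group of words with values in $\{\pm1\}$ on $Z$. Evaluating on a circle shows that $\bar V\le\gamma_2$.

**Lemma A.1 (Laws and division).** *The group $F/V$ is virtually abelian. Moreover:*

1. *If $\eta(V)=\{e\}$, then $G$ divides a power of $\mathrm{SU}(2)$.*
2. *If $\eta(\bar V)=\{e\}$, then $G$ divides a power of $\mathrm{SO}(3)$.*
3. *If $k=2$ and $\eta(V\cap\gamma_3)=\{e\}$, then $G$ divides some $\mathrm{SU}(2)^m\times\mathrm{Heis}(\mathbb Z/q)$.*

*Proof.* Put $s=\exp(\mathbf i)$. The group $\Lambda=\langle s,\mathbf j\rangle\cong\mathbb Z\rtimes C_4$ is dense in $\mathrm{Pin}(2)$. For fixed $(e_i)$, a word evaluated at $(s^{n_i}\mathbf j^{e_i})_i$ has the form $s^{\ell(n)}\mathbf j^{e'}$, with $\ell$ linear and $e'$ constant. Hence finitely many tuples test whether a word is a law of $\mathrm{Pin}(2)$. So $F/V$ embeds in a finite product of copies of $\Lambda$, $2O$ and $2I$, and is virtually abelian.

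Likewise, $F/\bar V$ embeds in a finite product of the images of these groups in $\mathrm{SO}(3)$. For $k=2$, the group $F/(V\cap\gamma_3)$ embeds in $F/V\times\mathrm{Heis}(\mathbb Z)$.

By Mal'cev's theorem, every subgroup of a polycyclic-by-finite group is closed in the profinite topology [16]. Thus a finite quotient of a subgroup is a subquotient of a finite quotient of the ambient group. In our products, we may take that quotient to be reduction modulo $\langle s^q\rangle$ and modulo $q$, for a sufficiently divisible $q\ge3$.

The image of $\Lambda$ in $\mathrm{SO}(3)$ reduces to the dihedral group $D_q\le\mathrm{SO}(3)$. The group $\Lambda/\langle s^q\rangle$ embeds in $D_q\times C_4$, which divides $\mathrm{SU}(2)^2$. All three claims follow. ∎

### Proof of Proposition 1

Put $W=V\cap\ker\eta$. We first record two density facts.

- If $\theta\in D$, then $W(\theta)$ is dense in $\mathrm{SU}(2)$. Its closure is normal, and it is not central because $F/W$ is virtually abelian.
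- If $\theta,\theta'\in D$ lie in different $\Gamma$-orbits, then the joint image of $W$ is dense in $\mathrm{SU}(2)^2$. By Goursat's lemma, the closure of the image of $F$ in $\mathrm{SO}(3)^2$ is either everything or the graph of an inner automorphism. The second case would put $\theta,\theta'$ in one orbit. So the closure of the image of $W$ is normal in $\mathrm{SU}(2)^2$ and projects onto both factors.

We also use the following formulas for unit quaternions:
$$\mathrm{Re}[p,q]=1-2|\mathrm{Im}\,p\times\mathrm{Im}\,q|^2,\qquad |[p,q]-1|\le2\min(1,|p-1|)\min(1,|q-1|).\tag{A.1}$$

Fix $\theta_0\in D$. Since $\Gamma$ acts freely, there is a closed disc $S$ centred at $\theta_0$ such that $\Gamma\times S$ embeds as a neighbourhood of $\Gamma\theta_0$ in $D$. Equivariant maps on $\Gamma S$ correspond to arbitrary maps on $S$. Let $A_S$ be the closure of $W$ in $C(S,\mathrm{SU}(2))$. It is normalized by $F$. In Steps 1–2 we shrink $S$ finitely many times.

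**Step 1: Square roots.** The six rotations by $\pm\alpha$ about the coordinate axes sum to $(2+4\cos\alpha)I$. This equals $I/2$ when $\cos\alpha=-3/8$. By density we may choose $h_1,\dots,h_6\in F$ and shrink $S$ so that $T=\sum_i\mathrm{Ad}\,h_i$ satisfies $\|T-I/2\|\le1/10$ on $S$.

Let $g\in A_S$ satisfy $|\log g|\le r_0$, where $r_0$ is a small absolute constant. Define elements of $A_S$ by
$$f_0=1,\qquad d_j=f_j^{-2}g,\qquad p_j=\prod_{i=1}^6h_id_jh_i^{-1},\qquad f_{j+1}=f_jp_j .$$
Then $d_{j+1}=p_j^{-1}(f_j^{-1}p_j^{-1}f_j)d_j$. With $E_j=\log d_j$, Taylor expansion gives
$$E_{j+1}=(I-2T)E_j+O\big(|f_j-1||E_j|+|E_j|^2\big),$$
with an absolute implied constant. Also $|p_j-1|\le6|E_j|$.

For $r_0$ small, induction gives $|E_j|\le2^{-j}r_0$ and $|f_j-1|\le12r_0$. So $f_j$ converges uniformly to $\exp(\frac12\log g)$. Repeating this and taking limits gives $\exp(t\log g)\in A_S$ for all real $t$.

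**Step 2: Local density.** Let $L$ consist of the continuous maps $\xi:S\to\mathrm{Im}\,\mathbb H$ with $\exp(t\xi)\in A_S$ for all $t$. By the Lie product formula, $L$ is a closed vector space. It is a module over the closed real algebra $\mathcal M$ spanned by the matrix functions $\mathrm{Ad}\,w$, $w\in F$.

The algebra $\mathcal M$ is closed under transposition. By density, it takes arbitrary values at any two distinct points of $S$. Choose a symmetric linear combination of the $\mathrm{Ad}\,w$ with value $\mathrm{diag}(1,2,3)$ at $\theta_0$. Shrink $S$ so that its eigenvalues stay in three disjoint closed intervals. Polynomial approximation then puts its rank-one spectral projections $P_1,P_2,P_3$ in $\mathcal M$.

The scalar functions $s$ with $sP_i\in\mathcal M$ form a closed unital algebra. It separates points, as one sees from $P_i\mathcal MP_i$. By the Stone–Weierstrass theorem it is $C(S)$. Summing over $i$ shows that $L$ is a $C(S)$-module.

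Choose three words of $W$ whose logarithms at $\theta_0$ are linearly independent and shorter than $r_0$. Shrink $S$ so that this holds throughout $S$. By Step 1 these logarithms lie in $L$, so $L=C(S,\mathrm{Im}\,\mathbb H)$. The group $C(S,\mathrm{SU}(2))$ is connected and hence generated by exponentials. Therefore $A_S=C(S,\mathrm{SU}(2))$.

**Step 3: A word that is small elsewhere.** Let $Y=X\setminus\Gamma\,\mathrm{int}\,S$, a compact set. Call $b\in W$ *large* if $|\mathrm{Re}\,b(\theta_0)|<1/2$. If $b,b'$ are large, then $|\mathrm{Im}\,b|^2|\mathrm{Im}\,b'|^2>1/2$ at $\theta_0$. By (A.1) and density, there is $h\in F$ for which $b*b'=[b,hb'h^{-1}]$ is large.

By the density facts, and because $W$ is trivial on $Z$, each point of $Y$ has a neighbourhood on which some large word is within $1/4$ of $1$. Choose a finite cover $U_1,\dots,U_r$ of this kind, with words $b_i$.

Iterating $b_i\mapsto b_i*b_i$ makes $|b_i-1|<2^{-r-2}$ on $U_i$, by (A.1). Then $b=(\cdots(b_1*b_2)*\cdots)*b_r$ is large and satisfies $|b-1|\le1/4$ on $Y$. Choose a closed disc $S'\subset\mathrm{int}\,S$ about $\theta_0$ on which $|\mathrm{Re}\,b|<1/2$.

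**Step 4: Localization.** We claim that for every unit imaginary quaternion $q$ and every $\tau>0$, some $v\in W$ satisfies
$$|v-q|<\tau\ \text{ on }S',\qquad |v-1|<\tau\ \text{ on }Y.\tag{A.2}$$

Maps from a disc to $S^2$ lift along $g\mapsto g\mathbf ig^{-1}$. We can therefore conjugate two copies of $b$ continuously on $S'$ so that their imaginary parts make an angle $\psi$ with $|\mathrm{Im}\,b|^4\sin^2\psi=1/2$. Their commutator is then unit imaginary, and one more continuous conjugation makes it equal to $q$.

Approximate the conjugating maps by words, using Step 2. This proves (A.2) with arbitrary accuracy on $S'$ and with the bound $1/8$ on $Y$. Every unit imaginary $q$ is a commutator of two unit imaginary quaternions at angle $\pi/4$. So a bound $\epsilon$ on $Y$, valid for all $q$ and all accuracies on $S'$, improves to $2\epsilon^2$. Iteration proves the claim.

Now let $s\in C(S)$ vanish outside $S'$, and let $\mathbf e$ be unit imaginary. Take $q\perp\mathbf e$ and $v$ as in (A.2). Take $u\in W$ within $\tau$ of $\exp(s\mathbf e/2)$ on $S$. We have $[\exp(s\mathbf e/2),q]=\exp(s\mathbf e)$. So $[u,v]$ is within $4\tau$ of $\exp(s\mathbf e)$ on $S'$. By (A.1) it is within $2\tau$ of $1$ on $S\setminus S'$ and on $Y$. Hence the equivariant extension of $\exp(s\mathbf e)$ by $1$ lies in the closure $\overline W\subset\mathcal C$.

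**Step 5: Globalization.** Let $\xi:X\to\mathrm{Im}\,\mathbb H$ be continuous, equivariant and zero on $Z$. Cut it off near $Z$ and apply a partition of unity on $D/\Gamma$. This approximates $\xi$ uniformly by finite sums of fields $s\mathbf e$ from Step 4. The Lie product formula gives $\exp\xi\in\overline W$. Subdividing a path from $1$ shows that such exponentials generate $\mathcal C_0$. ∎

### Proof of Proposition 2

**(1)⇒(2).** Let $w$ be null, and let $\eta'$ be any assignment of its variables in $G$. By Proposition 1, for every $\varepsilon>0$ there is $v\in\ker\eta'$ such that $wv^{-1}$ is an $\varepsilon$-almost law. For small $\varepsilon$ this gives $\eta'(w)=e$.

**(2)⇒(3).** Let $w$ be an $\varepsilon_0$-almost law. Elements of $2O$ and $2I$ have order at most $10$, so the nontrivial ones are at distance at least $\varepsilon_0$ from $1$. Thus $w$ is a law of both groups.

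On a component $\{(z_i\mathbf j^{e_i})_i\}$ of $\mathrm{Pin}(2)^k$, the word is a character of $(z_i)$ times a constant in $\langle\mathbf j\rangle$. The constant must be $1$. The character is not surjective, so it is trivial. Hence $w\in V$, and the path $\exp(t\log w)$ shows that $w$ is null.

**(3)⇒(1).** This is immediate. ∎

### Proof of Theorem 1

**Lemma A.2 (Nets).** *Let $K$ be a compact group of orthogonal matrices. Suppose that $\max_{\theta\in K^k}\|w(\theta)-I\|\ge\mu$ whenever $\eta(w)\ne e$. Then $m_K(N,\delta)=O(N^{k\dim K})$ for $\delta<\mu$. For $K=\mathrm{SU}(2)$ or $\mathrm{SO}(3)$ the exponent improves to $3k-3$.*

*Proof.* Put $\tau=(\mu-\delta)/3$. Take a $\tau/(2N)$-net of $K^k$, in the maximum of the operator norms, and a $\tau$-net of unit vectors. Use one head for each pair of net points.

If $u,v\in\Sigma^{\le N}$, then the word map of $uv^{-1}$ is $2N$-Lipschitz. If their labels differ, some net tuple has $\|u(\theta)-v(\theta)\|\ge\mu-\tau$. Some net vector then gives separation at least $\mu-3\tau=\delta$.

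For $\mathrm{SU}(2)$, the quantity $|w(\theta)-1|$ is invariant under conjugation. Every tuple is conjugate to one whose first entry lies in $\mathrm{span}(1,\mathbf i)$ and whose second lies in $\mathrm{span}(1,\mathbf i,\mathbf j)$. So it suffices to take a net of $S^1\times S^2\times(S^3)^{k-2}$. For $\mathrm{SO}(3)$, use the image of this set. ∎

The layer reads only positive words. To remove inverses we use the following result.

> **Chen [7, Theorem 2.1].** For every $d\ge1$ and $\varepsilon>0$ there are distinct positive words $p,q$ in two letters, with equal letter counts, such that $\|p(A,B)-q(A,B)\|<\varepsilon$ for all $A,B\in\mathrm U(d)$.

A *fraction of size $\ell$* is an element $uv^{-1}\in F$ with $u,v\in\Sigma^{\le\ell}$.

**Lemma A.3 (Fractions).** *For every $w\in F$ and $\tau>0$ there is a constant $B$ with the following property. For all $\ell\ge1$ and all fractions $\xi_1,\dots,\xi_k$ of size $\ell$, there is a fraction of size $B\ell$ that is within distance less than $\tau$ of $w(\xi_1,\dots,\xi_k)$ throughout $X$ and has the same image under $\eta$.*

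*Proof.* Inverses of fractions are fractions. By induction on the length of $w$, it suffices to treat a product of two fractions.

Apply Chen's theorem with $d=2+|G|$ and $\varepsilon<\min(\tau,1)$. Cancel the common prefix and, if necessary, exchange the two words. They then have the form $x\,p(x,y)$ and $y\,q(x,y)$.

Embed $\mathrm{SU}(2)\times G$ in $\mathrm U(d)$, using the regular representation of $G$. Then $y^{-1}x$ and $qp^{-1}$ are within $\varepsilon$ on $\mathrm{SU}(2)$. They are equal on $G$, since distinct permutation matrices are more than $1$ apart. So we may replace $u_1v_1^{-1}u_2v_2^{-1}$ by
$$\big(u_1\,q(u_2,v_1)\big)\big(v_2\,p(u_2,v_1)\big)^{-1}.\qquad∎$$

We can now prove the theorem. Lift each $\mathrm{SO}(3)$ head to one tuple in $X$. Lift each $\mathrm{SO}(4)$ head to two tuples, using the double cover $\mathrm{SU}(2)^2\to\mathrm{SO}(4)$. If two words differ by less than $\delta/2$ on the lifts, their states differ by less than $\delta$ in the original head.

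**Part (a).** Lift the letters to a finite subgroup of $K^m$ that maps onto $G$, and choose an initial state with trivial stabilizer. The orbit is finite and determines the label.

**Part (c).** For every $\varepsilon>0$, some $\varepsilon$-almost law fails in $G$. Substituting words of $F$ for its variables gives an $\varepsilon$-almost law $w\in F$ with $\eta(w)\ne e$. Lemma A.3 gives positive words with different labels that are within $2\varepsilon$ of each other throughout $X$. Take $\varepsilon<\delta/4$. This also shows that (a) and (c) exclude each other.

**Upper bound in Part (b).** If $\eta(w)\ne e$, Proposition 2 gives $|w(\theta)-1|\ge\varepsilon_0$ for some $\theta\in X$. Lemma A.2 applies to $\mathrm{SU}(2)$, and the resulting heads also lie in $\mathrm{SO}(4)$.

Since $X$ is connected and $w(1,\dots,1)=1$, the word also takes a value with real part $\cos(\pi/5)$. Its image in $\mathrm{SO}(3)$ is at distance $2\sin(\pi/5)>3/5$ from $I$. So Lemma A.2 applies there too.

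**The final assertion, and the lower bound in Part (b).** A group that divides no power of $\mathrm{SO}(4)$ divides no power of $\mathrm{SU}(2)$. By lifting, it therefore suffices to treat $K=\mathrm{SU}(2)$ or $\mathrm{SO}(3)$. Let $\pi:\mathrm{SU}(2)\to K$ be the natural map.

By Lemma A.1 there is $w\in\gamma_2$ with $\eta(w)\ne e$ and $\pi(w)=I$ on $Z$. The function
$$H(\theta)=\|\pi(w(\theta))-I\|_{\rm Frob}^2$$
is smooth, $\Gamma$-invariant and zero on $Z$. By Sard's theorem it has a regular value $\lambda\in(0,\delta^2/4)$. Put $R=\{H\le\lambda\}$ and $R^\circ=\{H<\lambda\}$. We will move the heads into $R$ by substitutions that preserve labels.

*Claim. For every $\theta_0\in X$ there is $\varphi\in F^k$ with $\eta(\varphi_i)=\eta(a_i)$ for all $i$ and $\varphi(R\cup\{\theta_0\})\subset R^\circ$.*

Let $\Phi_t$ be the negative gradient flow of $H$ for the round product metric. It is equivariant and fixes $Z$ pointwise. Since $\lambda$ is regular, $\Phi_1(R)\subset R^\circ$. The maps $f_i(\theta)=\Phi_1(\theta)_i\,\theta_i^{-1}$ lie in $\mathcal C_0$, with paths supplied by the flow.

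If $\theta_0\notin R$, then $\theta_0\in D$. In that case, choose equivariant fields $\zeta_i$ supported off $R$ with $\exp\zeta_i(\theta_0)=\Phi_1(\theta_0)_i^{-1}$, and replace $f_i$ by $\exp(\zeta_i)f_i$. This sends $\theta_0$ to $(1,\dots,1)\in R^\circ$.

In either case, $\theta\mapsto(f_i(\theta)\theta_i)_i$ sends the compact set $R\cup\{\theta_0\}$ into the open set $R^\circ$. By Proposition 1, approximate $f_i$ closely by $v_i\in\ker\eta$, and set $\varphi_i=v_ia_i$. This proves the claim.

Let $R_\tau$ be the set of tuples whose closed $\tau$-ball, in the maximum metric, lies in $R$. By compactness, there are substitutions $\varphi^1,\dots,\varphi^r$ from the claim and a number $\tau>0$ such that:

- every $\varphi^j$ sends $R$ into $R_\tau$;
- every point of $X$ is sent into $R_\tau$ by some $\varphi^j$.

Choose an integer $B\ge2$ that works in Lemma A.3 for all the words $\varphi^j_i$ with tolerance $\tau$, and for $w$ with tolerance $\delta/4$. None of these choices depends on the layer.

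Now fix a layer with lifted heads $\theta_1,\dots,\theta_m\in X$. We maintain a tuple $\xi$ of fractions with $\eta(\xi_i)=\eta(a_i)$, starting from $\xi_i=a_i$. Call head $h$ *captured* if $\xi(\theta_h)\in R$.

Some $\varphi^j$ sends $\xi(\theta_h)$ into $R_\tau$ for at least a $1/r$ share of the uncaptured heads. Replace $\xi$ by fractions within $\tau$ of $\varphi^j(\xi)$, with the same labels. Those heads become captured, and previously captured heads stay captured. In particular, approximation errors do not accumulate.

After $t$ rounds the fractions have size $B^t$, and at most $me^{-t/r}$ heads are uncaptured. Approximate $w(\xi)$ within $\delta/4$ by a fraction $uv^{-1}$ of size $B^{t+1}$ with the same label. Then $\eta(u)\ne\eta(v)$, and every captured head satisfies
$$\|\pi(u(\theta_h))-\pi(v(\theta_h))\|\le\sqrt\lambda+\delta/2<\delta .$$

For $N\ge B$, take $t=\lfloor\log_BN\rfloor-1$. At most $e^2mN^{-c}$ heads separate $u$ and $v$ by $\delta$, where $c=1/(r\ln B)$. For $N<B$ this bound exceeds $m$ and is trivial. A margin of $\delta$ requires at least one separating head, so $m\ge N^c/e^2$. ∎

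## Appendix B. Proof of Theorem 2

**Part (a).** Since $\mathrm U(j)\le\mathrm U(n)$ for $j\le n$, we may assume that $w\in\gamma_n\setminus\gamma_{n+1}$. The Magnus–Witt theorem identifies $\gamma_n/\gamma_{n+1}$ with the degree-$n$ part of the free Lie ring, viewed inside the free associative ring [17].

Choose a monomial $A_{i_1}\cdots A_{i_n}$ with coefficient $\nu\ne0$ in the Lie polynomial of $w$. Substitute $a_i\mapsto\prod_{j:\,i_j=i}y_j$. Every value of the new word is a value of $w$. So we may assume that $w$ is a word in $y_1,\dots,y_n$ whose Lie polynomial has coefficient $\nu$ at $Y_1\cdots Y_n$.

**Step 1: A family of complex reflections.** In this proof matrices act on columns. Let $P=(S^1)^n\times[0,\pi/2]^{n-1}$, with coordinates $z_1,\dots,z_n,t_2,\dots,t_n$. Define
$$v_1=e_1,\qquad v_j=\cos t_j\,e_{j-1}+\sin t_j\,e_j,\qquad y_j=I+(z_j-1)v_jv_j^*.$$
Put $E_j=\mathrm{span}(e_j,\dots,e_n)$. Let $\mathcal A$ be the group of continuous maps $f:P\to\mathrm U(n)$ with the following property: on each face $t_j\in\{0,\pi/2\}$, the matrix $f$ preserves $E_j$, and $f|_{E_j}$ does not depend on $z_1$.

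On such a face every $v_i$ lies in $E_j$ or $E_j^\perp$, and $v_1\in E_j^\perp$. Hence every $y_i$ lies in $\mathcal A$.

For $f\in\mathcal A$, let $f^\circ$ be obtained by setting $z_1=1$. Then $f(f^\circ)^{-1}e_n=e_n$ on $\partial P$. Define $\deg f$ as the degree of
$$f(f^\circ)^{-1}e_n:(P,\partial P)\to(S^{2n-1},e_n).$$
It is constant along paths in $\mathcal A$.

The degree is additive on the subgroup $\{f:f^\circ=I\}$. Indeed, reparametrizing $z_1$ deforms two such maps to maps supported on opposite half-circles, and the degrees on the two halves add.

**Step 2: Reduction to multilinear commutators.** Reparametrizing $z_j$ joins $y_j$, within $\mathcal A$, to a map supported where $\mathrm{Im}\,z_j\ge0$. It also joins $y_j$ to a map supported where $\mathrm{Im}\,z_j\le0$. The first map commutes pointwise with every conjugate of the second. So the normal closure of $y_j$ in $\pi_0(\mathcal A)$ is abelian.

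It follows that every left-normed commutator of generators with a repeated letter is trivial in $\pi_0(\mathcal A)$. Hence so is every word in $\gamma_{n+1}$.

For a permutation $\sigma$ of $\{2,\dots,n\}$, define
$$c_1=y_1,\qquad c_j=y_{\sigma(j)}^{-1}\,c_{j-1}\,y_{\sigma(j)}\,c_{j-1}^{-1},\qquad c_\sigma=c_n .$$
The Lie polynomials $[\cdots[Y_1,Y_{\sigma(2)}],\dots,Y_{\sigma(n)}]$ of these words span the multilinear part of the free Lie ring. In each, the only monomial beginning with $Y_1$ is $Y_1Y_{\sigma(2)}\cdots Y_{\sigma(n)}$, with coefficient $1$.

Therefore $w=\prod_\sigma c_\sigma^{\nu_\sigma}$ in $\pi_0(\mathcal A)$, with $\nu_{\rm id}=\nu$. Since $c_\sigma^\circ=I$, we obtain $\deg w=\sum_\sigma\nu_\sigma\deg c_\sigma$.

**Step 3: The degrees.** Suppose that $\sigma\ne\mathrm{id}$, and let $j$ be its first moved index. Then $\sigma(j)>j$. The matrix $c_{j-1}$ is the identity on $E_j$, and $y_{\sigma(j)}$ is the identity on $E_j^\perp$. They commute, so $c_\sigma=I$.

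For $\sigma=\mathrm{id}$, put $\xi_j=c_je_j\in S^{2j-1}$. We have $y_je_j=\alpha e_{j-1}+\beta e_j$, where
$$\alpha=(z_j-1)\sin t_j\cos t_j,\qquad \beta=\cos^2t_j+z_j\sin^2t_j .$$
Since $c_{j-1}$ fixes $e_j$,
$$\xi_j+e_j=y_j^{-1}\big(\alpha(\xi_{j-1}+e_{j-1})+2\beta e_j\big).$$
The two terms in the outer parentheses are orthogonal. Moreover, $\beta=0$ exactly when $z_j=-1$ and $t_j=\pi/4$, and then $|\alpha|=1$. Starting from $\xi_1=z_1e_1$, induction shows that $\xi_n=-e_n$ at exactly one point of $P$.

At that point,
$$d\xi_j=y_j^{-1}(\alpha\,d\xi_{j-1}+2\,d\beta\,e_j),\qquad d\beta=-\tfrac i2\,d(\arg z_j)-2\,dt_j .$$
By induction, $d\xi_n$ is injective there. Thus $\deg c_{\rm id}=\pm1$, and $\deg w=\pm\nu\ne0$.

Suppose that $-1$ were never an eigenvalue of $w$ on $P$. The principal logarithm commutes with restriction to invariant subspaces. So $\exp(s\log w)$ would be a path in $\mathcal A$ from $I$ to $w$. This would give $\deg w=0$, a contradiction.

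**Part (b).** If $G$ has class at most $n$, then $\eta(w)\ne e$ implies $w\notin\gamma_{n+1}$. Apply Lemma A.2 to $\mathrm U(n)\le\mathrm{SO}(2n)$ with $\mu=2$.

For class $2$ we show that
$$w\notin\gamma_3\ \Longrightarrow\ w\text{ takes the value }-1\text{ on }\mathrm{SU}(2).\tag{B.1}$$
If $w\notin\gamma_2$, this already happens on a circle. If $w\in\gamma_2$, scalar factors cancel, so the tuple from Part (a) can be taken in $\mathrm{SU}(2)$. An element of $\mathrm{SU}(2)$ with eigenvalue $-1$ equals $-1$.

By connectedness, a word that takes the value $-1$ also takes a value with real part $0$. This is a half-turn in $\mathrm{SO}(3)$. So Lemma A.2 applies with $\mu=2$ to both groups. The nets do not depend on $G$. ∎

## Appendix C. Proof of Theorem 3

Every $f\in\mathcal C$ is joined by a path in $\mathcal C$ to a map with compact support in $D$. To see this, compose $f$ with a radial deformation of $\mathrm{SU}(2)$ that collapses a neighbourhood of $1$ to $1$.

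**Part (a).** Finite subgroups of $\mathrm{SU}(2)$ lie in $\mathcal U$ by discreteness, and groups of class $2$ lie in $\mathcal U$ by (B.1). This proves sufficiency.

For necessity, take $k=2$. By Proposition 2 and Lemma A.1(3), it suffices to show that every $w\in V\cap\gamma_3$ is null.

Map the cube $Q=[0,\pi]^3$ into $X$ by
$$(\alpha,\beta,\psi)\mapsto\big(\exp(\alpha\mathbf i),\ \exp(\beta(\mathbf i\cos\psi+\mathbf j\sin\psi))\big).$$
The interior parametrizes the conjugacy classes of non-commuting pairs, and the boundary consists of commuting pairs. So every word in $\gamma_2$, and every element of $\mathcal C$, defines a map $(Q,\partial Q)\to(S^3,1)$.

The degree of this map is additive under pointwise products. It is unchanged by conjugation by a word, because every map $Q\to S^3$ is homotopic to the constant $1$. Hence it vanishes on $\gamma_3$, and in particular on $w$.

For $k=2$, the set $Z$ is semialgebraic of dimension $4$ in the $6$-manifold $X$. So $D$ is connected. The group $\Gamma$ preserves the orientation of $X$, and its adjoint action has determinant $1$. Thus $M=D/\Gamma$ is a connected oriented $3$-manifold. It has the connected four-sheeted cover $D/\mathrm{SO}(3)\subset\mathrm{int}\,Q$.

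Equivariant maps on $D$ are sections of an oriented $S^3$-bundle over $M$, which has the two constant sections $\pm1$. Deform $w$ within $\mathcal C$ to a smooth compactly supported section transverse to $-1$. Its degree on $Q$ is, up to sign, four times its signed number of intersections with $-1$. That number is therefore zero.

The finitely many intersection points lie in the interior of an embedded closed ball in $M$. Away from these points the section has a logarithm. Scaling the logarithm by a cutoff deforms the section to one that equals $1$ outside the interior of the ball. Over the ball the bundle is trivial, and the section is a map of degree zero relative to the boundary. By Hopf's degree theorem it contracts to $1$. Hence $w$ is null.

**Part (b), necessity.** Let $G\in\mathcal U$ have odd order, and let $x,y\in G$. By Part (a), $\langle x,y\rangle$ is a quotient of a finite group $E\le\mathrm{SU}(2)^m\times\mathrm{Heis}(\mathbb Z/q)$. Choose $E$ minimal.

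A Sylow $2$-subgroup of $E$ lies in the kernel. It is normal by the Frattini argument and minimality. It is then trivial by the Schur–Zassenhaus theorem and minimality. Odd-order subgroups of $\mathrm{SU}(2)$ are cyclic, so $E$ has class at most $2$. Therefore $[[x,y],y]=e$.

**Part (b), sufficiency.** We use three classical results.

- **Levi [13].** A 2-Engel group has class at most $3$. In it, $[[x,y],z]$ is alternating in its arguments and has order dividing $3$.
- **Whitehead [14].** The group of homotopy classes of maps from a product of two spheres to a connected Lie group is nilpotent of class at most $2$.
- **Porter [15].** The map $(S^3)^3\to S^3$ given by $[[x,y],z]$ is not null-homotopic. It is induced by a generator of $\pi_9(S^3)=\mathbb Z/3$.

By Whitehead's theorem, $[[x,y],y]$ is null-homotopic on $(S^3)^2$. By composition, the group $\mathcal H$ of homotopy classes of maps $(S^3)^3\to S^3$ is 2-Engel. By Levi's and Porter's theorems, the triple commutator of the three projections has order exactly $3$ in $\mathcal H$.

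Let $w$ be any word that omits the value $-1$ on $\mathrm{SU}(2)$. By (B.1), $w\in\gamma_3$. So there are integers $\nu_{ijl}$ such that
$$w=\prod_{i<j<l}[[x_i,x_j],x_l]^{\nu_{ijl}}$$
holds in every 2-Engel group.

Evaluate this identity in $\mathcal H$, taking $x_i,x_j,x_l$ to be the three projections and all other variables to be trivial. The left side is null-homotopic because it omits $-1$. Hence $3\mid\nu_{ijl}$ for every triple. By Levi's theorem, $w$ is a law of every 2-Engel group.

Thus, if $G$ is 2-Engel, every word that is not a law of $G$ takes the value $-1$. This gives $G\in\mathcal U$. Lemma A.2 then applies with $\mu=2$, as in Appendix B.

**Part (c).** Let $w\in V$, and deform it to $f\in\mathcal C$ with compact support in $D$. Cover the support by finitely many sets $\Gamma S'_1,\dots,\Gamma S'_r$, where $S_j'\subset\mathrm{int}\,S_j$ are concentric discs as in Appendix A.

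Let $g_1,\dots,g_r\in F$. The disc $S'_j$ is contractible and $\mathrm{SO}(3)$ is connected. By homotopy extension on $S_j$ relative to its boundary, the map $\mathrm{Ad}\,g_j:X\to\mathrm{SO}(3)$ is equivariantly homotopic to a map $\alpha_j$ that equals the identity on $\Gamma S'_j$.

The operation $f\mapsto f\cdot\alpha_j(f^{-1})$ preserves $\mathcal C$ and does not enlarge the set $\{f\ne1\}$. Its output equals $1$ on $\Gamma S'_j$. Applying all $r$ operations therefore gives the constant $1$.

With $\mathrm{Ad}\,g_j$ in place of $\alpha_j$, the operation is $f\mapsto[f,g_j]$. So $[\cdots[w,g_1],\dots,g_r]$ is null. By Proposition 2, $\eta(w)$ lies in the $r$-th term of the upper central series of $G$.

Hence $V$ maps trivially to the quotient of $G$ by its hypercentre, and Lemma A.1(1) applies to that quotient. The converse for groups with trivial centre holds because finite subgroups of $\mathrm{SU}(2)$ lie in $\mathcal U$. ∎
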